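\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Minimal switching in single-phase multilevel SHM]{A limit law for the minimal number of switches in single-phase multilevel Selective Harmonic Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study half-wave symmetric staircase signals, on an odd number of equally spaced levels, whose harmonics $1,3,\dots,2N-1$ agree with those of a given trigonometric polynomial. Counting equations suggests that $2N$ switches per half period are enough. Suppose that the polynomial stays strictly between the extreme levels and crosses the levels transversally, at $2g+1$ points per half period. We attach explicit interpolation data to these points. For large $N$, and away from degenerate data, we prove that the least number of switches is exactly $2N+2(\delta-g)$, where $\delta$ is the least degree of an interpolating Blaschke product. If $\pi$ and the crossing angles are rationally independent, $2N$ switches suffice for a set of $N$ of density exactly $2^{-g}$. For harmonic elimination with amplitude between $g$ and $g+1$ level steps, $g\geq1$, the amplitudes solvable with $2N$ switches have limiting proportion between $2^{-g}$ and $2^{-\lceil g/2\rceil}$, and for large $N$ they form at least $cN$ components. For all but countably many of the amplitudes in this range, leaving the third harmonic free makes one angle per equation sufficient for all large $N$.
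\end{abstract}

\maketitle

\section{Introduction and motivations}

A multilevel power converter has finitely many output voltages, and it imitates a smooth reference by stepping between them. In Selective Harmonic Modulation (SHM), the steps are placed so that a given list of Fourier coefficients is reproduced exactly. The main special case is Selective Harmonic Elimination (SHE) \cite{PH}, where the reference is a sinusoid. Every step dissipates energy, so one wants as few as possible, and the usual design rule takes one switching angle for each equation.

This rule is unreliable. In computations, solutions appear on short ranges of the modulation index, separated by gaps. Biccari, Esteve-Yag\"ue and Oroya-Villalta \cite{BEO} describe these difficulties and avoid them with an optimal control formulation that does not fix the number of switches. They leave open what the least number of switches is, how the number of switches varies with the modulation index, and what the solvable set looks like. The first and last questions are raised again in \cite{BZ}.

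We study these questions for the single-phase spectrum $1,3,\dots,2N-1$ with $N$ large, and for an odd number of equally spaced levels. The answer is governed by the $2g+1$ points per half period at which the reference crosses a level. We assume that these crossings are transversal. Our contributions are as follows.
\begin{enumerate}
\item[1.] For large $N$, and away from degenerate data, we find the exact least number of switches over all waveforms. It is given by an interpolation problem with $2g+1$ nodes, whatever the number of harmonics.
\item[2.] For crossing angles rationally independent together with $\pi$, we show that the design rule holds for a set of $N$ of density exactly $2^{-g}$. For large $g$, the typical excess is proportional to $g$.
\item[3.] For SHE with $g\geq1$, we prove that the set on which the rule holds breaks into at least $cN$ pieces, and that its limiting density is positive but exponentially small in $g$. For large $N$, any given interval of such amplitudes contains targets that need $2g$ extra switches per half period.
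\item[4.] For SHE with $g\geq1$ and all but countably many amplitudes, we prove that the rule becomes true for all large $N$ once the third harmonic is left free.
\end{enumerate}

The closest earlier work solves the square system by Pad\'e approximation. This was done by D.~V. and G.~V. Chudnovsky \cite{CC} and, for multilevel signals, by Kujan, Hrom\v c\'ik and \v Sebek \cite{KHS}. The exponential transform behind it goes back to Markov, see \cite{KN}. It produces candidate angles, which need not be real. Elimination theory finds all the solutions of a given small system \cite{CTMD}. We know of no earlier result that decides solvability for unbounded $N$ and five or more levels, or that gives the least number of switches when the square system fails.

Our asymptotic analysis adapts the Szeg\H o function and the Hankel operator estimates used for orthogonal polynomials \cite{Si}. The obstruction we find is related to the spurious poles caused by weights that change sign \cite{St}. Boundary interpolation by Blaschke products of low degree is studied in \cite{JR,SW,Bo}. We have not found there the probability $2^{-g}$ or the link with SHM.

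Section \ref{s:form} fixes the problem and Section \ref{s:rat} recalls its algebraic form. The main results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}. Section \ref{s:ex} contains examples, and Section \ref{s:concl} lists what remains open.

\section{Mathematical formulation of the SHM problem}\label{s:form}

We take the distance between levels as the unit of voltage, so the set of levels is $\mathcal U=\{-\ell,\dots,\ell\}$ with $\ell\in\mathbb N$.

\begin{definition}
A \emph{staircase signal} is a step function $u:\R\to\mathcal U$ with $u(t+\pi)=-u(t)$, all of whose jumps are $\pm1$. We write $M(u)$ for its number of jumps in $[0,\pi)$.
\end{definition}

A jump at the junction of two half periods is treated like any other jump. Hence $M(u)$ is even. A \emph{reference} is a real trigonometric polynomial $v$ with only odd harmonics and with $\max|v|<\ell$.

\begin{problem}[Minimal SHM]\label{pb}
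Given a reference $v$ and $N\geq1$, call a staircase signal a \emph{solution} if its sine and cosine coefficients of orders $1,3,\dots,2N-1$ equal those of $v$. Find the least value $M_N(v)$ of $M(u)$ among all solutions.
\end{problem}

There are $2N$ real equations, so the design rule predicts $M_N(v)\leq2N$. SHE is the case $v=A\sin t$, with modulation index $A/\ell$. We then write $M_N(A)$.

\begin{definition}
A reference is \emph{regular} if $v'(t)\neq0$ whenever $v(t)\in\mathbb Z$. Its \emph{crossings} are the points $t_1,\dots,t_G\in\R/\pi\mathbb Z$ at which $v(t)\in\mathbb Z$.
\end{definition}

The function $\sin\pi v$ has simple zeros and changes sign under $t\mapsto t+\pi$. So $G$ is odd, and we write $G=2g+1$. Throughout, $\D$ is the open unit disc and $\T$ is its boundary. On $\T$ we use the variables $z=e^{it}$ and $w=z^2$.

\section{SHM via rational approximation}\label{s:rat}

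Given a reference, set
\[
V(z)=2\sum_{j>0}\hat v(j)z^j,\qquad H=e^{i\pi V/2}.
\]
Then $H(-z)=1/H(z)$, and $H=|H|e^{i\pi v/2}$ on $\T$.

A staircase signal with $M(u)=M$ has $M$ upward steps $\phi_1,\dots,\phi_M$ per period, and its downward steps are at $\phi_k+\pi$. Let $Q$ be a polynomial of degree $M$ with zeros $e^{i\phi_k}$, scaled so that $z^{-M/2}Q(z)$ is real on $\T$. The next statement is a form of the classical reduction in \cite{CC,KHS}.

\begin{proposition}\label{p:pade}
The signal $u$ is a solution if and only if
\begin{equation}\label{e:pade}
Q(z)H(z)-Q(-z)H(-z)=O(z^{2N+1})\qquad(z\to0).
\end{equation}
Up to its values at the jumps, there is at most one solution with $M(u)\leq2N$.
\end{proposition}

\begin{proof}
Let $U=2\sum_{j>0}\hat u(j)z^j$. Integration by parts gives
\[
i\pi U=\sum_k\big(\log(1+ze^{-i\phi_k})-\log(1-ze^{-i\phi_k})\big),
\]
so $e^{i\pi U}=Q(-z)/Q(z)$. The signal is a solution exactly when $U-V=O(z^{2N+1})$, which is \eqref{e:pade}.

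For two solutions, $Q_1(z)Q_2(-z)-Q_1(-z)Q_2(z)$ vanishes to order $2N+1$ at $0$. Its coefficients are conjugate symmetric about the index $(M_1+M_2)/2$. If $M_1,M_2\leq2N$, it is therefore zero, and $U_1=U_2$.
\end{proof}

If $v$ is an odd function, uniqueness shows that a solution with $M\leq2N$ is odd. An odd staircase signal is quarter-wave symmetric and has $M/2$ switching angles in $(0,\pi/2)$. Thus $M_N(A)\leq2N$ means that the familiar system
\begin{equation}\label{e:she}
\sum_k\epsilon_k\cos\alpha_k=\frac{\pi A}4,\qquad \sum_k\epsilon_k\cos j\alpha_k=0\quad(j=3,5,\dots,2N-1)
\end{equation}
has a solution with at most $N$ distinct angles $\alpha_k\in(0,\pi/2)$, for some waveform in $\mathcal U$ with steps $\epsilon_k=\pm1$.

Condition \eqref{e:pade} is linear in $Q$. The difficulty is that all the zeros of $Q$ must lie on $\T$.

\section{SHM as an interpolation problem}\label{s:main}

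Let $v$ be regular. Put $\omega(t)=\pm\prod_i\sin(t-t_i)$, with the sign that makes $\sin(\pi v)/\omega$ positive. This quotient is analytic and $\pi$-periodic. Hence there is a unique function $D$, holomorphic and zero-free near $\overline\D$, with $D(0)>0$ and
\[
\sin\pi v(t)=\omega(t)\,|D(w)|^2.
\]
We define
\begin{equation}\label{e:data}
\chi(w)=\cos(\pi v(t))\,\frac{\overline{D(w)}}{D(w)},\qquad w_i=e^{2it_i},\qquad \eta_i^N=w_i^{-(N+g+1)}\chi(w_i)\in\T.
\end{equation}

By \emph{data} we mean $G$ distinct nodes $w_i\in\T$ together with values $\eta_i\in\T$. A Blaschke product of degree $k$ is a function $e^{i\lambda}\prod_{j=1}^kb_{a_j}$, where $b_a(w)=(w-a)/(1-\bar aw)$, $a_j\in\D$ and $\lambda\in\R$.

\begin{definition}
The \emph{degree} $\delta$ of the data is the least degree of a Blaschke product $B$ with $B(w_i)=\eta_i$ for all $i$.
\end{definition}

Such a product always exists, with degree at most $G-1$ \cite{JR}.

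\begin{definition}
A \emph{weak interpolant of order $k$} on a set of nodes is a polynomial $p\neq0$ of degree at most $k$ which satisfies
\begin{equation}\label{e:weak}
p(w_i)=\eta_i\,w_i^k\,\overline{p(w_i)}
\end{equation}
at these nodes. The data are \emph{generic} if, for every $k\geq0$, no $2k+2$ nodes have a weak interpolant of order $k$.
\end{definition}

Each equation \eqref{e:weak} is one real linear condition on $2k+2$ real unknowns. So genericity is the nonvanishing of finitely many determinants, and it is an open condition.

\subsection{The least number of switches}

\begin{theorem}\label{t:exact}
Let $\mathcal V$ be a compact set of regular references of bounded degree, each with $2g+1$ crossings, and let $\mathcal K$ be a compact set of generic data. There is $N_0$ such that, if $N\geq N_0$, $v\in\mathcal V$ and the data \eqref{e:data} lie in $\mathcal K$, then
\[
M_N(v)=2N+2(\delta-g),
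\]
where $\delta\in\{g,\dots,2g\}$ is the degree of these data.
\end{theorem}

The values $\eta_i^N$ rotate as $N$ grows, and this leads to a limit law.

\begin{theorem}\label{t:law}
Let $v$ be regular, and suppose that $\pi,t_1,\dots,t_{2g+1}$ are rationally independent. For $0\leq r\leq g$, the set $\{N:M_N(v)=2N+2r\}$ has a natural density $\rho_r$. These densities add up to $1$, and
\begin{equation}\label{e:rho}
\rho_0=2^{-g},\qquad \rho_g=\frac1{(2g)!},\qquad \sum_{r\leq0.09g}\rho_r\leq2^{1-g/30}.
\end{equation}
\end{theorem}

The hypothesis holds for almost every regular reference of degree at most $J$ having at most $J$ crossings, where $J$ is odd. Indeed, a perturbation of degree at most $J$ can take arbitrary values at the crossings, so $v\mapsto(t_i)$ is a submersion.

\subsection{The solvable set of SHE}

The crossings of a sinusoid are symmetric, so SHE needs its own statement. We write $|\cdot|$ for Lebesgue measure.

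\begin{theorem}\label{t:she}
Let $1\leq g\leq\ell-1$. There are functions $\sigma_0,\dots,\sigma_g\geq0$ on $(g,g+1)$, with sum $1$ and with
\begin{equation}\label{e:sigma}
2^{-g}\leq\sigma_0\leq2^{-\lceil g/2\rceil},\qquad \sigma_g=\frac1{2^gg!},
\end{equation}
such that the following hold for every compact interval $I\subset(g,g+1)$ of positive length.
\begin{enumerate}
\item[(i)] As $N\to\infty$, $|\{A\in I:M_N(A)=2N+2r\}|\to\int_I\sigma_r$.
\item[(ii)] For all but countably many $A$, the set $\{N:M_N(A)=2N+2r\}$ has density $\sigma_r(A)$.
\item[(iii)] There is $c>0$ such that $\{A\in I:M_N(A)\leq2N\}$ has at least $cN$ connected components for all large $N$.
\item[(iv)] Let $E_N$ be the set of $A\in I$ that have an odd solution with at most $N+0.09g$ angles in $(0,\pi/2)$. Then $\limsup_N|E_N|\leq2^{1-g/60}|I|$.
\end{enumerate}
\end{theorem}

Since $\sigma_g>0$, for large $N$ any choice of solutions covering $I$ uses at least $2N+2g$ switches per half period somewhere. This holds however short $I$ is, and whether or not the choice is continuous.

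The last theorem shows that these gaps depend on prescribing every odd harmonic up to $2N-1$.

\begin{theorem}\label{t:third}
For all but countably many $A\in(1,\ell)$ and all $N\geq N_0(A)$, there is an odd staircase signal with exactly $N-1$ angles in $(0,\pi/2)$ that satisfies the $N-1$ equations of \eqref{e:she} with $j\neq3$. Its third harmonic tends to zero as $N\to\infty$.
\end{theorem}

\section{Proofs of Theorems \ref{t:exact}--\ref{t:third}}\label{s:proofs}

Subsections \ref{ss:int} and \ref{ss:vol} concern the interpolation problem alone. Subsection \ref{ss:red} connects it with SHM, and the last two subsections draw the consequences.

\subsection{Boundary interpolation}\label{ss:int}

A polynomial of exact degree $k$ is \emph{stable} if its zeros lie in $\D$, and \emph{semistable} if they lie in $\overline\D$. When such a polynomial is called a weak interpolant, its order is its degree. The coefficients of a semistable polynomial are bounded by $2^k$ times the modulus of the leading one. So a nonzero limit of semistable polynomials of degree $k$ is semistable of degree $k$.

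Put $p^*(w)=w^k\overline{p(1/\bar w)}$. The Blaschke products of degree $k$ are the quotients $p/p^*$ with $p$ stable, and \eqref{e:weak} reads $p(w_i)=\eta_ip^*(w_i)$.

\begin{lemma}\label{l:onto}
Let $p$ be stable of degree $k$, and take $n\leq2k+1$ nodes. The map $f\mapsto(\im(f(w_i)/p(w_i)))_i$ sends the polynomials of degree at most $k$ onto $\R^n$. Consequently, $p\mapsto((p/p^*)(w_i))_i\in\T^n$ is a submersion.
\end{lemma}

\begin{proof}
If $\im(f\bar p)=0$ on $\T$, then $f/p$ is real on $\T$ and holomorphic outside $\D$, infinity included. It is thus a real constant. By a dimension count, $f\mapsto\im(f\bar p)$ is onto the real trigonometric polynomials of degree at most $k$. These take arbitrary values at $2k+1$ points.
\end{proof}

Define the \emph{cost} of a Blaschke product $B$ as $\deg B+\#\{i:B(w_i)\neq\eta_i\}$. Let $p$ be a semistable weak interpolant of degree $k$ on $n$ nodes. Its zeros on $\T$ cancel in $p/p^*$. Each of them lowers the degree by one and spoils at most one node. Hence
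\begin{equation}\label{e:cost}
p/p^*\text{ is a Blaschke product of cost at most }k+G-n.
\end{equation}

\begin{lemma}\label{l:int}
For generic data the following hold.
\begin{enumerate}
\item[(a)] The least cost equals $\delta$, and $g\leq\delta\leq2g$.
\item[(b)] The degree $\delta$ is locally constant as a function of the nodes and values.
\item[(c)] Some Blaschke product of degree $k=2g-\delta$ matches $2k+1$ of the values.
\item[(d)] $\delta=2g$ if and only if the cyclic order of the values is the reverse of that of the nodes.
\end{enumerate}
\end{lemma}

The extreme case (d) is treated in \cite{Bo}. We include its short proof.

\begin{proof}
(a) Let $B$ have degree $k$ and miss the node $w_j$. By genericity it matches at most $2k+1$ nodes. For $|\beta|<\pi/2$ and small $\varepsilon>0$, put $b=-\bar w_jb_a$ with $a=w_j(1-\varepsilon e^{i\beta})$. Then $b(w_j)=-e^{2i\beta}$, while $b\to1$ at the other nodes as $\varepsilon\to0$.

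By Lemma \ref{l:onto} there is a Blaschke product $B_{\varepsilon,\beta}$ of degree $k$ such that $bB_{\varepsilon,\beta}$ matches every node matched by $B$. It can be chosen continuous in $\beta$ and tending to $B$, locally uniformly in $\beta$. The numbers $-e^{2i\beta}$ fill $\T\setminus\{1\}$, and $\eta_j/B(w_j)\neq1$. By the intermediate value theorem, for small $\varepsilon$ some $\beta$ matches $w_j$ as well. This step does not raise the cost, and repeating it gives a full interpolant. So the least cost is $\delta$. The constant $\eta_1$ has cost at most $2g$, and genericity gives $\delta\geq g$.

(b) Since $G\leq2\delta+1$, Lemma \ref{l:onto} shows that nearby data have degree at most $\delta$. Conversely, let data of degree $d$ converge to the given data. A subsequence of the corresponding normalized stable polynomials converges to a semistable weak interpolant of degree $d$ on all the nodes. By \eqref{e:cost} and (a), $\delta\leq d$.

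(c) Among the products of least cost, take $B=p/p^*$ of least degree $k$. It matches $n$ nodes, with $1\leq n\leq2k+1$. Suppose $n\leq2k$. The solutions of \eqref{e:weak} at these nodes then form a real space of dimension at least two. Vanishing at one of these nodes is a single real condition on this space, so some nonzero solution $f$ vanishes there.

The segment from $p$ to $f$ avoids $0$. Its first point that is not stable is semistable, with a zero on $\T$. By \eqref{e:cost}, it gives a product of lower degree and no greater cost, a contradiction. So $n=2k+1$ and $\delta=k+G-n=2g-k$.

(d) Generic values are distinct. If some three values have the same orientation as their nodes, a product of degree one matches them and has cost $2g-1$. Otherwise the cyclic order is reversed. The argument of a nonconstant Blaschke product increases along $\T$. Between consecutive nodes, that of an interpolant must then gain at least $2\pi$ minus the clockwise gap between the two values. These gaps add up to $2\pi$, so the degree is at least $G-1$.
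\end{proof}

\subsection{Random values}\label{ss:vol}

Call the data \emph{symmetric} if the nodes are $1,w_1,\dots,w_g,\bar w_1,\dots,\bar w_g$, with $\im w_k>0$, and the values are $1,\eta_1,\dots,\eta_g,\bar\eta_1,\dots,\bar\eta_g$.

\begin{lemma}\label{l:vol}
Fix the nodes.
\begin{enumerate}
\item[(a)] If the values are uniform in $\T^G$, the data are almost surely generic, and the numbers $\rho_r=\mathbb P(\delta=g+r)$ satisfy \eqref{e:rho}.
\item[(b)] If the data are symmetric and $(\eta_1,\dots,\eta_g)$ is uniform in $\T^g$, the data are almost surely generic, and the numbers $\sigma_r=\mathbb P(\delta=g+r)$ satisfy \eqref{e:sigma}.
\end{enumerate}
\end{lemma}

\begin{proof}
The determinant attached to $2k+2$ nodes is analytic in the arguments of the values. It is nonzero for $\eta_i=w_i^{k+1}$. Indeed, \eqref{e:weak} then forces the identity $p=w^{k+1}p^*$, so $p=0$. These values are symmetric when the nodes are. This proves almost sure genericity in both cases.

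\emph{The rational interpolant.} For generic data, we claim that exactly one rational function $R$ of degree at most $g$, with $|R|=1$ on $\T$, matches all the values, and that $\deg R=g$. Uniqueness holds because there are $2g+1$ nodes. For existence, a dimension count gives a weak interpolant $p$ of order $g$ on all the nodes. Let $k$ be the degree of $R=p/p^*$. At most $g-k$ nodes are zeros of $p$, so $R$ matches at least $g+k+1$ values. In lowest terms, $R=p_0/p_0^*$ with $p_0$ a weak interpolant of order $k$ on the matched nodes. Genericity forces $k=g$, which proves the claim.

\emph{Proof of (a).} For each $\epsilon\in\{\pm1\}^g$, consider the map
\[
\Theta_\epsilon:(\R/2\pi\mathbb Z)\times\D^g\to\T^G,\qquad
\Theta_\epsilon(\lambda,a)=\Big(e^{i\lambda}\prod_{j=1}^gb_{a_j}(w_i)^{\epsilon_j}\Big)_{i}.
\]
Source and target have the same dimension. In angular coordinates, the components are $\lambda+\sum_j\epsilon_j\arg b_{a_j}(w_i)$. Changing $\epsilon_j$ only changes the signs of two columns of the Jacobian matrix. Hence all $2^g$ maps have the same absolute Jacobian $\mathcal J$.

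The configurations with a repeated $a_j$ have a null image. Generic data outside this image have exactly $g!$ preimages $(\epsilon,\lambda,a)$, one for each ordering of the zeros and poles of $R$ in $\D$. These preimages have $\epsilon=(1,\dots,1)$ exactly when $R$ is a Blaschke product, that is, when $\delta=g$. The area formula gives
\[
2^g\int\mathcal J=g!\,(2\pi)^G,\qquad \int\mathcal J=g!\,(2\pi)^G\rho_0.
\]
Therefore $\rho_0=2^{-g}$.

The $(2g)!$ cyclic orders of the values are equally likely, so Lemma \ref{l:int}(d) gives $\rho_g$. Lemma \ref{l:int}(c), together with the value of $\rho_0$ for subsets of $2(g-r)+1$ nodes, gives
\[
\rho_r\leq\binom{2g+1}{2r}2^{r-g}.
\]
The last inequality in \eqref{e:rho} now follows from the entropy bound
\begin{equation}\label{e:ent}
\sum_{j\leq0.09n}\binom nj\leq2^{0.437n}.
\end{equation}

\emph{Proof of (b).} By uniqueness, $R(\bar w)=\overline{R(w)}$, and $R(1)=1$. So $R$ is a product of $c$ factors $(b_ab_{\bar a})^{\pm1}$ with $\im a>0$, and of $g-2c$ factors $b_x^{\pm1}$ with $x\in(-1,1)$. For fixed $c$, the $2^{g-c}$ choices of signs give maps into $\T^g$ with the same absolute Jacobian. The argument of (a), with multiplicity $c!\,(g-2c)!$, shows that the conditional probability of $\delta=g$ given $c$ is $2^{c-g}$. Since $0\leq c\leq\lfloor g/2\rfloor$, the bounds for $\sigma_0$ follow.

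Finally, number $w_1,\dots,w_g$ counterclockwise. The cyclic order is reversed exactly when $0>\arg\eta_1>\dots>\arg\eta_g>-\pi$. This has probability $1/(2^gg!)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:exact}}\label{ss:red}

We work along a sequence in which $N\to\infty$, the references have bounded degree and converge to a regular reference, and the data \eqref{e:data} converge. We omit the index of the sequence where no confusion can arise.

The entire functions $\sin(\pi v)/\omega$ converge locally uniformly to a function that is positive on $\R$. Hence there is $\mu>1$ such that $D$ and $1/D$ converge uniformly on $|w|\leq\mu^2$, and the holomorphic extensions of $\chi$ converge uniformly on $\mu^{-2}\leq|w|\leq\mu^2$. Let $X$ be the Banach space of power series $S=\sum_{j\geq0}s_jw^j$ with norm $\|S\|=\sum|s_j|\mu^j$.

For an integer $d\leq2g$, set
\[
M=2N+2(d-g),\qquad \kappa=2N+1-M/2=N+g+1-d.
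\]
Note that $\kappa+2d=M/2+G$. Let $KS$ be the part of the Fourier series of $w^{-\kappa}\chi\bar S$ made of the powers $w^l$ with $l>\max(d,-1)$. The coefficient of $w^l$ is $\sum_j\bar s_j\hat\chi(l+j+\kappa)$. So $K$ is a real linear operator on $X$ with
\begin{equation}\label{e:small}
\|K\|\leq\mu^{-\kappa}\sum_{m\geq0}\mu^m|\hat\chi(m)|\longrightarrow0.
\end{equation}

Put $W(z)=H(z)D(z^2)$. To each $S\in X$ we associate the following functions on $\T$:
\begin{equation}\label{e:T}
\Phi=z^\kappa S(w)D(w),\qquad T=\frac{\im(\Phi e^{i\pi v/2})}{|H||D|^2}=\im\frac{z^\kappa S}{\overline W}.
\end{equation}
Since $\overline W/W=\chi-i\omega\bar D^2$, we have
\begin{equation}\label{e:key}
2iz^{-\kappa}\overline W\,T=S-w^{-\kappa}\bar S\,\overline W/W
=S-w^{-\kappa}\chi\bar S+iw^{-\kappa}\omega\bar D^2\bar S.
\end{equation}
The functions $\overline W$ and $1/\overline W$ have no positive frequencies. So the real function $T$ is a trigonometric polynomial of degree at most $\kappa+2d$ exactly when \eqref{e:key} has no frequency above $2d$ in $z$. The last term of \eqref{e:key} has none, because $G-2\kappa\leq2d$. We obtain two facts.
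\begin{enumerate}
\item[(A)] If $T$ has degree at most $M/2+G$, then $S-KS$ is a polynomial of degree at most $d$, and it is zero if $d<0$. For $d\geq0$ the converse holds.
\item[(B)] $T$ vanishes at the zeros of $\omega$ if and only if
\begin{equation}\label{e:nodes}
S(w_i)=\eta_i^Nw_i^d\,\overline{S(w_i)},\qquad i=1,\dots,G.
\end{equation}
\end{enumerate}

\begin{lemma}[From signals to interpolants]\label{l:lower}
Suppose that each term of the sequence has a solution with $2N+2(d-g)$ switches, where $d\leq2g$ may vary. Then, along a subsequence, $d$ is constant and nonnegative, and the limit data have a semistable weak interpolant $p$ of degree $d$ on all the nodes. If the references and solutions are odd, $p$ can be taken with real coefficients.
\end{lemma}

\begin{proof}
The left side of \eqref{e:pade} is odd and entire. So it equals $z^{2N+1}S(w)D(w)$ for some $S\in X$. The functions $q=z^{-M/2}Q(z)$ and $\tilde q=z^{-M/2}Q(-z)$ are real on $\T$, and
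\begin{equation}\label{e:Phi}
\Phi=qH-\tilde q/H.
\end{equation}
Therefore $\im(\Phi e^{i\pi v/2})=q|H|\sin\pi v$, that is, $T=q\omega$. In particular $S\neq0$, and we scale $Q$ by a real factor so that $\|S\|=1$.

By (A) and \eqref{e:small}, eventually $d\geq0$. Along a subsequence, $d$ is constant and $S$ converges in $X$ to a polynomial $p\neq0$ of degree at most $d$. By (B), $p$ is a weak interpolant of order $d$ for the limit data.

To locate its zeros, conjugate \eqref{e:key} and multiply by $w^d$:
\[
-2i\,Q(z)\,(z^G\omega)\,W(z)=w^d\bar S-w^{N+g+1}S\,W/\overline W\qquad\text{on }\T.
\]
The left side extends to a holomorphic function without zeros in $\D$, because the polynomials $Q$ and $z^G\omega$ have all their zeros on $\T$. By the Riemann--Lebesgue lemma, the right side converges weakly in $L^2(\T)$ to $p^*(z^2)$. By Cauchy's formula, the left side converges to $p^*(z^2)$ locally uniformly in $\D$. Hurwitz's theorem shows that $p^*$ has no zero in $\D$. Thus $p$ is semistable of degree $d$.

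In the odd case, $Q$, $H$ and $D$ have real coefficients, and so do $S$ and $p$.
\end{proof}

\begin{lemma}[From interpolants to signals]\label{l:upper}
Fix $0\leq d\leq2g$. Suppose that polynomials $f$ of degree at most $d$ converge to a stable polynomial $p$ of degree $d$, and that $S=(\mathrm{Id}-K)^{-1}f$ satisfies \eqref{e:nodes}. Then eventually there is a solution with exactly $M=2N+2(d-g)$ switches.
\end{lemma}

\begin{proof}
By (A) and (B), $q=T/\omega$ is a real trigonometric polynomial of degree at most $M/2$. Put $Q=z^{M/2}q$ and $\tilde q=z^{-M/2}Q(-z)$. We use \eqref{e:T} at $z$ and at $-z$, together with $(-1)^\kappa=-(-1)^{M/2}$. This gives
\[
\im(\Phi e^{i\pi v/2})=q|H|\sin\pi v,\qquad \im(\Phi e^{-i\pi v/2})=\tilde q|H|^{-1}\sin\pi v.
\]
These two equations determine $\Phi$ wherever $\sin\pi v\neq0$, and $qH-\tilde q/H$ satisfies them. So \eqref{e:Phi} holds, and $Q$ satisfies \eqref{e:pade}. It remains to find a staircase signal whose upward steps are the zeros of $Q$.

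By \eqref{e:small}, $S\to p$ in $X$. So eventually $S$ has no zero on $\T$ and has winding number $d$. A continuous argument $\psi(t)$ of $\Phi$ then satisfies
\[
\psi'=\kappa+O(1),\qquad \psi(t+\pi)=\psi(t)+(\kappa+2d)\pi.
\]
Define
\begin{equation}\label{e:signal}
u(t)=\Big\lfloor\frac{\psi(t)}\pi+\frac{v(t)}2\Big\rfloor-\Big\lfloor\frac{\psi(t)}\pi-\frac{v(t)}2\Big\rfloor.
\end{equation}
Then $u(t+\pi)=-u(t)$. Moreover $|u-v|<1$, so $u$ takes values in $\mathcal U$.

Eventually the arguments of both floors are strictly increasing. The first floor jumps $2(\kappa+2d)=M+2G$ times per period, precisely at the zeros of $T=q\omega$. The second floor jumps at the same time exactly when $v$ is an integer, that is, at the $2G$ zeros of $\omega$. There the two jumps cancel. The remaining $M$ points are the upward steps of $u$. They are distinct zeros of $Q$, hence all of its zeros. So $u$ is a staircase signal with $M(u)=M$, and it is a solution by Proposition \ref{p:pade}.
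\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
If the theorem failed, compactness would give a sequence of counterexamples of the kind considered above, with generic limit data. By Lemma \ref{l:int}(b), all its terms eventually have the degree $\delta$ of the limit.

Suppose that infinitely many terms had a solution with fewer than $2N+2(\delta-g)$ switches. Lemma \ref{l:lower} and \eqref{e:cost} would give a Blaschke product of cost less than $\delta$. This contradicts Lemma \ref{l:int}(a).

For the upper bound, take $d=\delta$ and a stable $p$ of degree $d$ such that $p/p^*$ matches the limit data. Choose square roots $\gamma_i$ of $\eta_i^Nw_i^d$ that converge to the values of $p/|p|$ at the limit nodes. For $S=(\mathrm{Id}-K)^{-1}f$, condition \eqref{e:nodes} reads
\begin{equation}\label{e:Lambda}
\Lambda f:=\big(\im(\bar\gamma_iS(w_i))\big)_i=0.
\end{equation}
By \eqref{e:small}, the real linear maps $\Lambda$ on the polynomials of degree at most $d$ converge. The limit annihilates $p$, and it is onto by Lemma \ref{l:onto}, since $G\leq2\delta+1$. Hence there are $f\in\ker\Lambda$ with $f\to p$. Lemma \ref{l:upper} gives solutions with $2N+2(\delta-g)$ switches, so the terms are eventually not counterexamples.
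\end{proof}

\subsection{Proofs of Theorems \ref{t:law} and \ref{t:she}}

\begin{proof}[Proof of Theorem \ref{t:law}]
By Weyl's theorem, $\eta^N$ is equidistributed in $\T^G$. Let $O_r$ be the set of generic values with $\delta=g+r$. By Lemmas \ref{l:int} and \ref{l:vol}, these sets are open and disjoint, and their normalized measures $\rho_r$ add up to $1$. Applying Theorem \ref{t:exact} to compact subsets of $O_r$, we see that $\{N:M_N(v)=2N+2r\}$ has lower density at least $\rho_r$. These sets of integers are disjoint and $\sum\rho_r=1$, so their densities exist and equal $\rho_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:she}]
The crossings of $A\sin t$ are $0$ and $\pm t_k$, where $t_k=\arcsin(k/A)$ and $1\leq k\leq g$. The data are symmetric. Let $\sigma_r(A)$ be the probabilities of Lemma \ref{l:vol}(b) for these nodes. Let $O_r\subset(g,g+1)\times\T^g$ be the open set of pairs $(A,\eta)$ that give generic data of degree $g+r$.

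The function
\[
t_k'(A)=-\frac{k}{A\sqrt{A^2-k^2}}
\]
is analytic on $(k,\infty)$ and blows up at $k$. By considering the largest index in a linear relation, we see that $t_1',\dots,t_g'$ are linearly independent. So, outside a countable set of $A$, both $(\pi,t_1,\dots,t_g)$ and $(t_1',\dots,t_g')$ are rationally independent. Statement (ii) follows as in the previous proof.

(i) For $n\in\mathbb Z^g\setminus\{0\}$, the function $\sum n_kt_k'$ has finitely many zeros in $I$. The Riemann--Lebesgue lemma gives
\[
\int_I\varphi(A)\,e^{-2iN\sum n_kt_k(A)}\,dA\to0
\]
for every continuous $\varphi$. Thus, for $A$ uniform in $I$, the law of $(A,\eta^N(A))$ converges weakly to the uniform law on $I\times\T^g$. We conclude as before, by applying Theorem \ref{t:exact} to compact subsets of the $O_r$.

(iii) Take $A_0$ in the interior of $I$ with the $t_k'(A_0)$ rationally independent. Choose a compact interval $J\subset I$ around $A_0$ and closed balls $Z_0,Z_g\subset\T^g$ with $J\times Z_0\subset O_0$ and $J\times Z_g\subset O_g$. This is possible because $\sigma_0,\sigma_g>0$.

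By Kronecker's theorem and compactness, there is $C$ such that every orbit segment $\{(\eta_ke^{-2i\tau t_k'(A_0)})_k:0\leq\tau\leq C\}$ meets both concentric balls of half the radius. If $J$ is short enough and $N$ is large, the curve $\tau\mapsto\eta^N(A+\tau/N)$ is so close to such a segment that it meets $Z_0$ and $Z_g$. By Theorem \ref{t:exact}, every subinterval of $J$ of length $C/N$ then contains a point with $M_N=2N$ and a point with $M_N=2N+2g$. This proves (iii).

(iv) Let $\mathcal C\subset I\times\T^g$ be the closed set of pairs that have a real semistable weak interpolant on all the nodes, of degree at most $1.09g$. By Lemma \ref{l:lower}, the points $(A,\eta^N(A))$ with $A\in E_N$ eventually lie in any given neighborhood of $\mathcal C$. In view of the weak convergence in (i), it suffices to show that each fiber of $\mathcal C$ has probability at most $2^{1-g/60}$.

Take generic data in $\mathcal C$, and ignore the node $1$ in the cost. By \eqref{e:cost}, some Blaschke product with $B(\bar w)=\overline{B(w)}$ has cost at most $1.09g$. Choose one of least degree $k$, and write $B=p/p^*$ with $p$ stable and in $\R[w]$ or $i\R[w]$. Suppose that $B$ matches $j$ of the nodes $w_1,\dots,w_g$. Its cost is $k+2(g-j)$, and genericity gives $j\leq k$.

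If $j<k$, the solutions of \eqref{e:weak} at the matched nodes, taken in $\R[w]$ or $i\R[w]$ accordingly, form a space of dimension at least two. Some nonzero element vanishes at $1$. The segment argument of Lemma \ref{l:int}(c) then lowers the degree without raising the cost, which is impossible. Hence $j=k$, and the bound on the cost gives $k\geq0.91g$.

For $k$ given nodes, Lemma \ref{l:vol}(b) bounds the probability of such a match by $2\cdot2^{-k/2}$, where the factor $2$ accounts for $B(1)=\pm1$. By \eqref{e:ent}, the total probability is at most $2^{1-0.455g+0.437g}\leq2^{1-g/60}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:third}}

We use the free harmonic to steer the data to a degenerate point, at which $2N-2$ switches are enough. Let $A\in(g,g+1)$ and $v_s=A\sin t+s\sin3t$. For small $s$, this is a regular reference with symmetric data. At $s=0$, its crossing $t_k$ moves with velocity $-c_k$, where
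\[
c_k=\frac{\sin3t_k}{A\cos t_k}=\frac{\sin2t_k}{A}\Big(2-\frac1{1+\cos2t_k}\Big).
\]
As a function of $A$, $c_k$ is analytic on $(k,\infty)$ and blows up at $k$. As before, $c_1,\dots,c_g$ are rationally independent for all but countably many $A$. Fix such an $A$, and let $w_k$ be the nodes at $s=0$.

As $N\to\infty$ and $s\to0$, we have
\[
\eta_k^N(v_{s+\tau/N})=\eta_k^N(v_s)\,e^{2i\tau c_k}+o(1),
\]
uniformly for bounded $\tau$. Put $d=g-1$. By Kronecker's theorem and a diagonal argument, there are $s_N\to0$ with $\eta_k^N(v_{s_N})\to w_k^d$ for all $k$.

Consider the references $v_{s_N+\tau/N}$ with $|\tau|\leq1$. The Fourier coefficients of $\chi$ are real, so $S=(\mathrm{Id}-K)^{-1}f$ has real coefficients when $f$ has. For such $f$, condition \eqref{e:nodes} only needs to be checked at the $g$ nodes in the upper half plane. Thus \eqref{e:Lambda} becomes a real $g\times g$ system, continuous in $\tau$. Choose $\gamma_k\to w_k^de^{i\tau c_k}$ and use the basis $w^{d-j}$, $0\leq j\leq d$. The matrix of the system converges, uniformly in $\tau$, to
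\[
-\big(\sin(2jt_k+\tau c_k)\big)_{1\leq k\leq g,\ 0\leq j\leq g-1}.
\]
The determinant of this matrix vanishes at $\tau=0$. Up to sign, its derivative there is
\[
\det\big(c_k,\ \sin2t_k,\ \dots,\ \sin2(g-1)t_k\big)_{1\leq k\leq g}.
\]

We check that this number is not zero. For $g=1$ it is $c_1\neq0$. For $g\geq2$, divide row $k$ by $\sin2t_k$ and put $y=\cos2t$. A relation between the columns gives a function $\alpha(2-(1+y)^{-1})+P(y)$, with $\deg P\leq g-2$, that has $g$ distinct zeros. Its product with $1+y$ is a polynomial of degree at most $g-1$, so it vanishes identically. Setting $y=-1$ gives $\alpha=0$, and then $P=0$.

The limit determinant therefore changes sign at $0$, and the kernel of the limit matrix at $0$ is spanned by $w^d$. So, for large $N$, the system is singular at some $\tau_N\to0$, and it has null vectors $f\to w^d$. The polynomial $w^d$ is stable. Lemma \ref{l:upper} gives a solution for the reference $v_{s_N+\tau_N/N}$ with $2N-2$ switches. By the uniqueness in Proposition \ref{p:pade}, it is odd, and so it has $N-1$ angles in $(0,\pi/2)$. Its third harmonic is $s_N+\tau_N/N\to0$. \qed

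\section{Examples}\label{s:ex}

\subsection{Explicit data for SHE}

Let $v=A\sin t$ with $g<A<g+1$. For $j>g$, the factor $1-A^2\sin^2t/j^2$ in Euler's product for $\sin\pi v$ is a constant multiple of $|1+\beta_jw|^2$, where $\beta_j=(j-\sqrt{j^2-A^2})^2/A^2$. The other factors make up a constant multiple of $\omega$. So $D$ is a positive multiple of $\prod_{j>g}(1+\beta_jw)$, and
\[
\eta_k^N=(-1)^ke^{-2i\theta_k},\qquad
\theta_k=(N+g+1)\,t_k+\sum_{j>g}\arg\big(1+\beta_je^{2it_k}\big).
\]

\subsection{Five levels}

For $1<A<2$ the values are $1,\eta_1,\bar\eta_1$, and $\delta=1$ when $\im\eta_1>0$. Fix $\varepsilon>0$ and a compact range of $A$. For large $N$, Theorem \ref{t:exact} gives
\[
M_N(A)=\begin{cases}2N&\text{if }\sin2\theta_1\geq\varepsilon,\\ 2N+2&\text{if }\sin2\theta_1\leq-\varepsilon.\end{cases}
\]
In the limit, system \eqref{e:she} with at most $N$ angles has no solution, for any waveform, on exactly half of this range.

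As an illustration only, take $N=3$. System \eqref{e:she} then reduces to a cubic equation for the numbers $\epsilon_k\cos\alpha_k$. Its roots fail to be admissible approximately for $1.06<A<1.29$, while $\sin2\theta_1$ is negative approximately for $1.06<A<1.30$.

\subsection{Five crossings}

For a reference as in Theorem \ref{t:law} with $g=2$, the law does not depend on the position of the crossings. The least number of switches is $2N$, $2N+2$ or $2N+4$, with densities $1/4$, $17/24$ and $1/24$.

\section{Conclusions}\label{s:concl}

For the single-phase spectrum, an odd number of equally spaced levels and large $N$, our results bear on the three difficulties described in \cite{BEO}.
\begin{itemize}
\item[1.] \textit{Combinatory problem}: under the hypotheses of Theorem \ref{t:exact}, the search over waveforms reduces to an interpolation problem whose size does not depend on $N$. An optimal signal has the form \eqref{e:signal}.
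\item[2.] \textit{Solvable set problem}: the gaps in SHE above one level step are not an artifact of the solver or of the waveforms tried. They fill a proportion of at least $1-2^{-\lceil g/2\rceil}$ of the range $(g,g+1)$ in the limit.
\item[3.] \textit{Policy problem}: on any fixed interval of such amplitudes, a policy that always uses the least number of switches must change that number at least $cN$ times.
\end{itemize}

Several questions are not settled here.
\begin{itemize}
\item[1.] \textbf{Effective thresholds.} Our compactness arguments give no value for $N_0$.
\item[2.] \textbf{The typical excess.} For random values and large $g$, the ratio $(\delta-g)/g$ lies between $0.09$ and $1$ with high probability. We do not know whether it converges.
\item[3.] \textbf{Other converters.} We have not treated an even number of levels, unequally spaced levels, or the three-phase spectrum, in which all multiples of three are left free.
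\end{itemize}

\begin{thebibliography}{99}

\bibitem{BEO} {\sc Biccari, U., Esteve-Yag\"ue, C. and Oroya-Villalta, D.~J.} Multilevel Selective Harmonic Modulation via optimal control. arXiv:2103.10266 (2021).

\bibitem{BZ} {\sc Biccari, U. and Zuazua, E.} Multilevel Selective Harmonic Modulation by duality. arXiv:2112.10443 (2021).

\bibitem{Bo} {\sc Bolotnikov, V.} Boundary interpolation by finite Blaschke products. arXiv:1609.09843 (2016).

\bibitem{CTMD} {\sc Chiasson, J.~N., Tolbert, L.~M., McKenzie, K.~J. and Du, Z.} A unified approach to solving the harmonic elimination equations in multilevel converters. {\em IEEE Trans. Power Electron.}, 19 (2004), 478--490.

\bibitem{CC} {\sc Chudnovsky, D.~V. and Chudnovsky, G.~V.} Solution of the pulse width modulation problem using orthogonal polynomials and Korteweg--de Vries equations. {\em Proc. Natl. Acad. Sci. USA}, 96 (1999), 12263--12268.

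\bibitem{JR} {\sc Jones, W.~B. and Ruscheweyh, S.} Blaschke product interpolation and its application to the design of digital filters. {\em Constr. Approx.}, 3 (1987), 405--409.

\bibitem{KN} {\sc Krein, M.~G. and Nudel'man, A.~A.} {\em The Markov moment problem and extremal problems}. American Mathematical Society, 1977.

\bibitem{KHS} {\sc Kujan, P., Hrom\v c\'ik, M. and \v Sebek, M.} Complete fast analytical solution of the optimal odd single-phase multilevel problem. {\em IEEE Trans. Ind. Electron.}, 57 (2010), 2382--2397.

\bibitem{PH} {\sc Patel, H.~S. and Hoft, R.~G.} Generalized techniques of harmonic elimination and voltage control in thyristor inverters: Part I. {\em IEEE Trans. Ind. Appl.}, IA-9 (1973), 310--317.

\bibitem{SW} {\sc Semmler, G. and Wegert, E.} Boundary interpolation with Blaschke products of minimal degree. {\em Comput. Methods Funct. Theory}, 6 (2006), 493--511.

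\bibitem{Si} {\sc Simon, B.} {\em Orthogonal polynomials on the unit circle, Part 1}. American Mathematical Society, 2005.

\bibitem{St} {\sc Stahl, H.} On the divergence of certain Pad\'e approximants and the behaviour of the associated orthogonal polynomials. In {\em Polyn\^omes orthogonaux et applications}, Lecture Notes in Math. 1171, Springer, 1985, 321--330.

\end{thebibliography}
\end{document}
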